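\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Proj}{\mathbf{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Convergence of Temporal Difference Learning\\ With Nonlinear Networks and Random Rewinding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent finds approximate stationary points of any smooth model. Temporal difference (TD) learning has no such guarantee unless the Markov chain is reversible. We obtain one for all chains by making a single change to the algorithm. The network is an average of $m$ arbitrary smooth units, and before each TD step every unit is rewound to one of its own past iterates, with a power-law delay. From any initialization, the squared mean TD update averaged over $T$ steps is $O(T^{-\alpha}+1/m)$ up to sampling error, where $\alpha=\frac{2}{\pi}\arccos\gamma$ and $\gamma$ is the discount factor. The network need not be close to linear. With Gaussian noise and weight decay added, the method competes with the best network of any width. Width is necessary: with a single unit, on any finite non-reversible chain, every algorithm needs exponentially many queries in the worst case to find an approximate TD fixed point.
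\end{abstract}

\section{Introduction}

Temporal difference (TD) learning \citep{sutton} estimates a value function by moving each prediction toward a target built from the prediction at the next state. It has two classical convergence guarantees. If the approximator is linear, TD converges on every ergodic chain \citep{tvr}. If the chain is reversible, TD is a gradient method for every smooth approximator \citep{ollivier}. When neither condition holds, TD can diverge even with three states \citep{tvr}. \citet{bb} set out the goal of placing TD on the same footing as supervised learning, where convergence to a local solution is guaranteed even on hard problems.

Most work on Neural TD reduces to the linear case. \citet{cai,xu,cayci,ke} compare the network with its linearization at the initial point, and \citet{zhang,agazzi} prove convergence under a large output scaling that has a similar effect. Our starting point is \citet{tian}, who treat any depth and a projection ball of constant radius. They view Neural TD as an inexact gradient splitting \citep{liu}. Their error floor is proportional to the norm of the Hessian of the network, so it is small only when the network is almost linear on the ball.

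Less is known away from linearity. \citet{bb} prove convergence when the tangent kernel is everywhere well conditioned relative to the irreversibility of the chain. The nonlinear gradient TD methods of \citet{maei} reach stationary points of the projected Bellman error, which need not be TD fixed points. For two-layer networks in the mean-field scaling, \citet{yamamoto} analyze a double-loop Langevin method, and \citet{settai} prove last-iterate convergence of noisy TD when the regularization dominates the sensitivity of the target. The latter result concerns infinite width, continuous time and exact expectations. Both rely on a log-Sobolev inequality, whose constant can be exponentially small when the noise is weak. \citet{li} establish feature learning on a constructed family of problems. We know of no polynomial-time method that reaches a TD fixed point for general smooth architectures on general chains.

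In this paper we give such a method for networks that average $m$ units. A unit can be one neuron or an entire deep network. The method is ordinary semi-gradient TD, except that each unit starts its step from a randomly delayed copy of its own weights. We prove three theorems about it.
First, it reaches an approximate fixed point of ordinary TD at a dimension-free polynomial rate, from any initialization and with no condition on the tangent kernel.
Second, its noisy version has a global performance guarantee at every noise level, with finite width, discrete time and a single trajectory of data.
Third, the role of width cannot be removed. For one unit the problem is exponentially hard on every finite non-reversible chain, and for $m$ units an error floor polynomial in $1/m$ is unavoidable.

The main technical step is a descent inequality of fractional order for the Bellman error. Its proof adds phase angles in the Fourier domain, as in passivity theory \citep{zames} and the theory of Volterra and fractional equations \citep{pruss,matignon}. The delays follow the law of \citet{sibuya}, and copying from a power-law distance in the past also appears in the urn of \citet{hs}. Long memory has been used empirically in reinforcement learning \citep{kaplanis}, and time averaging stabilizes entropy-regularized games \citep{lumon}. Our contribution is the observation that rewinding units realizes a fractional derivative \emph{of the value function itself}, and that this restores a descent argument however the tangent kernel changes.

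\section{Preliminaries}

\subsection{Markov Decision Processes}

A fixed policy in a Markov decision process induces a transition kernel $P$ on the state space $S$, which may be infinite, and a reward function $r$ with $|r|\le r_{\max}$. Let $\mu$ be a stationary distribution of $P$ and let $\gamma\in(0,1)$. The value function $V^*$ solves $V^*=r+\gamma PV^*$. With $A=I-\gamma P$, the Bellman error of a function $f$ is
\[
\delta(f)=r+\gamma Pf-f=A(V^*-f).
\]

\subsection{Markov Chain Noise Model}

Under \emph{i.i.d.\ sampling}, transitions $(s,s')$ are drawn independently with $s\sim\mu$ and $s'\sim P(s,\cdot)$. Under \emph{Markov sampling}, they are consecutive transitions of one trajectory started from $\mu$. In the second case, and only there, we assume the following.

\begin{assumption}\label{as:mix}
There are $C\ge1$ and $\beta\in(0,1)$ with $\sup_s\|P^t(s,\cdot)-\mu\|_{\rm TV}\le C\beta^t$ for all $t\ge0$.
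\end{assumption}

We set $t_{\rm mix}=1+2C/(1-\beta)$ under Markov sampling and $t_{\rm mix}=1$ under i.i.d.\ sampling.

\subsection{$D$-norm, Dirichlet Norm and the Angle of a Chain}

Write $\ip{f}{g}_D=\int fg\,d\mu$. For finite $S$ this is $f^TDg$ with $D=\mathrm{diag}(\mu)$. The Dirichlet semi-norm is given by $\|f\|_{\rm Dir}^2=\frac12\E(f(s')-f(s))^2$ for a stationary transition $(s,s')$. As in \citet{ollivier,tian}, we measure errors by
\[
\N(f)=\ip{Af}{f}_D=(1-\gamma)\|f\|_D^2+\gamma\|f\|_{\rm Dir}^2 .
\]
Stationarity gives $\|Pf\|_D\le\|f\|_D$. In particular $\delta$ is $2$-Lipschitz.

Extend the inner product to complex functions, and let $\vartheta$ be the supremum of $|\arg\ip{Af}{f}_D|$ over $f\neq0$. For $\|f\|_D=1$, the number $\ip{Af}{f}_D$ lies in the disc of radius $\gamma$ around $1$. Hence $\vartheta\le\arcsin\gamma$, and
\begin{equation}\label{eq:alpha}
\alpha_*:=1-\frac{2\vartheta}{\pi}\ \ge\ \alpha_\gamma:=\frac2\pi\arccos\gamma .
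\end{equation}
We have $\alpha_*=1$ exactly when the chain is reversible. The value $\alpha_\gamma$ requires no knowledge of the chain.

\subsection{Neural Network Based Approximation}

Let $\Theta\subseteq\R^p$ be closed and convex. A \emph{unit} is a function $\phi(s,u)$ with parameter $u\in\Theta$. The network of width $m$ is
\[
V(s,\theta)=\frac1m\sum_{i=1}^m\phi(s,\theta_i),\qquad \theta=(\theta_1,\dots,\theta_m)\in\Theta^m .
\]
We write $\phi(u)$ and $V(\theta)$ for the corresponding functions of $s$. For a probability measure $\nu$ on $\Theta$ we write $V_\nu=\int\phi(u)\,d\nu(u)$. Gradients are taken in the parameter.

\begin{assumption}\label{as:unit}
For all $s$, on the set $\Theta$ we have $|\phi(s,\cdot)|\le B$ and $\|\nabla\phi(s,\cdot)\|\le L$, and $\nabla\phi(s,\cdot)$ is $H$-Lipschitz.
\end{assumption}

None of these constants has to be small. With bounded inputs and a smooth activation, the assumption holds for a network of any depth on a ball of any radius, with all layers trained. If $\phi$ is a single neuron, then $V$ is a two-layer network in the mean-field scaling. All TD errors are bounded by $R=r_{\max}+2B$.

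\subsection{Neural TD With Rewinding}

For a transition $(s,s')$, the TD direction of unit $i$ and its mean are
\[
g_i(\theta;s,s')=\big(r(s)+\gamma V(s',\theta)-V(s,\theta)\big)\nabla\phi(s,\theta_i),\qquad
\bar g_i(\theta)=\ip{\delta(V(\theta))}{\nabla\phi(\theta_i)}_D .
\]
This is the usual semi-gradient, with the factor $1/m$ absorbed into the step size $\eta$. Let $\Proj$ be the projection onto $\Theta$, and define
\[
G_i(\theta)=\frac{\Proj(\theta_i+\eta\bar g_i(\theta))-\theta_i}{\eta},\qquad
\G(\theta)=\frac1m\sum_{i=1}^m\|G_i(\theta)\|^2 .
\]
The zeros of $\G$ are the fixed points of ordinary projected mean-path TD. Without projection, $G_i=\bar g_i$.

For $\alpha\in(0,1]$, let $K$ be the positive integer random variable with $\Pr(K=k\mid K\ge k)=\alpha/k$. Its probabilities $w_k=\Pr(K=k)$ satisfy
\begin{equation}\label{eq:sibuya}
\sum_{k\ge1}w_kz^k=1-(1-z)^\alpha,\qquad |z|\le1 .
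\end{equation}
For $\alpha<1$ they decay like $k^{-1-\alpha}$.

\emph{Neural TD with rewinding} starts from $\theta^0\in\Theta^m$, with the convention $\theta^t=\theta^0$ for $t<0$. At step $t\ge1$, each unit draws a fresh independent copy $K_{i,t}$ of $K$ and sets
\begin{equation}\label{eq:alg}
\tilde\theta_i^t=\theta_i^{\,t-K_{i,t}},\qquad
\theta_i^t=\Proj\big(\tilde\theta_i^t+\eta g_i^t\big).
\end{equation}
Here $g_i^t$ is the average of $g_i(\tilde\theta^t;s,s')$ over the next $b$ transitions. The mean-path version uses $g_i^t=\bar g_i(\tilde\theta^t)$. For $\alpha=1$ the algorithm is ordinary Neural TD.

\section{Our Main Results}

In this section, $O(\cdot)$ hides factors that depend only on $B,L,H$ and $r_{\max}$.

\begin{theorem}\label{th:main}
Suppose Assumption~\ref{as:unit} holds and $0<\alpha\le\alpha_*$; for instance, $\alpha=\frac2\pi\arccos\gamma$. Run \eqref{eq:alg} from any $\theta^0$, with any $m$ and $T$, under either sampling model.
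\begin{enumerate}
\item[(a)] If $\eta\le1/(2RH+12L^2)$, then
\[
\frac1T\sum_{t=1}^T\E\,\G(\tilde\theta^t)\le
\frac{24BR}{\eta T^{\alpha}}+\frac{48(1-\alpha)B^2}{\eta m}+\frac{24R^2L^2t_{\rm mix}}{b}.
\]
The last term is absent in the mean-path version.
\item[(b)] If there is no projection ($\Theta=\R^p$), $b=1$ and $\eta\le1/2$, then under Markov sampling
\[
\frac1T\sum_{t=1}^T\E\,\G(\tilde\theta^t)\le
\frac{6BR}{\eta T^{\alpha}}+\frac{12(1-\alpha)B^2}{\eta m}+O\!\left(\eta\,\frac{\log(C/\eta)}{1-\beta}\right).
\]
Under i.i.d.\ sampling the last term is $O(\eta)$.
\end{enumerate}
\end{theorem}

By part (a), a uniformly chosen iterate has $\E\,\G\le\zeta$ once $m$, $b/t_{\rm mix}$ and $T^\alpha$ are of order $1/\zeta$. For a reversible chain we may take $\alpha=1$. The width term then vanishes and we recover the standard rate of nonconvex stochastic gradient descent \citep{glz}.

An approximate fixed point carries a value guarantee in terms of the features that were learned. Suppose $\Theta$ is a ball of radius $\omega$. Let $\epsilon(\theta)$ be the $D$-norm distance from $V^*$ to the set of functions $V(\theta)+\frac1m\sum_i\nabla\phi(\theta_i)^T(\theta_i'-\theta_i)$ with $\theta'\in\Theta^m$. Lemma~\ref{lem:value} shows that
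\begin{equation}\label{eq:tangent}
\N(V(\theta)-V^*)\le2\epsilon(\theta)^2+2(2\omega+\eta RL)\sqrt{\G(\theta)} .
\end{equation}
As in supervised learning, the learned features may be only locally good. The next theorem shows that adding noise gives a global guarantee.

Take $\Theta=\R^p$ and a replay buffer $s_1,\dots,s_n$ obtained by Markov sampling. Close it into a loop by setting $s_{n+1}=s_1$. Let $g_i^t$ be the average of $g_i(\tilde\theta^t;s_j,s_{j+1})$ over $j\le n$. Draw the $\theta_i^0$ and the $Z_i^t$ independently from $\pi_0=N(0,I_p)$, and replace the second update in \eqref{eq:alg} by
\begin{equation}\label{eq:langevin}
\theta_i^t=(1-h)\tilde\theta_i^t+\frac h\tau\,g_i^t+\sqrt{2h}\,Z_i^t .
\end{equation}
The statistical error of the buffer involves only pairs of units:
\[
\mathcal E_n=\sup_{u,u'}\Big|\frac1n\sum_{j=1}^n\big(r(s_j)+\gamma\phi(s_{j+1},u)-\phi(s_j,u)\big)\phi(s_j,u')-\ip{\delta(\phi(u))}{\phi(u')}_D\Big| .
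\]

\begin{theorem}\label{th:global}
Suppose Assumption~\ref{as:unit} holds, $\phi(s,\cdot)$ is twice continuously differentiable, and $0<\alpha\le\alpha_\gamma$. Let $\tau\in(0,1]$ be arbitrary. Put $\lambda=e^{-2BR/\tau}$ and $\Lambda=1+RH/\tau$, and let $0<h\le\min\{\tau,\lambda/(4\Lambda^2)\}$. Then
\begin{align*}
\frac1T\sum_{t=1}^T\E\,\N\big(V(\tilde\theta^t)-V^*\big)\le{}&
2\inf_\nu\Big\{\|V_\nu-V^*\|_D^2+\tau\,\KL(\nu\|\pi_0)\Big\}+4\,\E\,\mathcal E_n\\
&+\frac1\lambda\,O\!\left(\frac1{hT^\alpha}+h\Big(p+\frac1\tau\Big)^2+\frac1h\sqrt{\frac{nT(T+\log m)}{m}}\right).
\end{align*}
\end{theorem}

The second line can be made arbitrarily small by choosing $h$, then $T$, then $m$. In contrast with \citet{settai}, no stability condition restricts the regularization, so its bias can be sent to zero.

\begin{corollary}\label{cor:tanh}
Let $S$ lie in the unit ball of $\R^p$ and let $\phi(s,u)=B\tanh(u^Ts)$. Let $\epsilon$ be the $D$-norm distance from $V^*$ to the set of all networks $\sum_kc_k\tanh(u_k^Ts)$ with $\sum_k|c_k|\le B$, of any width and with any hidden weights. For every $\zeta\in(0,1)$, a trajectory of length $n=\tilde O\big(p/((1-\beta)\zeta^2)\big)$ and suitable $\tau,h,T,m$ give
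\[
\frac1T\sum_{t=1}^T\E\,\N(V(\tilde\theta^t)-V^*)\le2\epsilon^2+\zeta .
\]
\end{corollary}

This is a bound of the kind proved by \citet{tian}, but the benchmark is no longer tied to a ball on which the network is almost linear. The number of samples is nearly linear in $p$. The time and width required by Theorem~\ref{th:global} are exponential in $1/\tau$, as in the supervised theory of mean-field Langevin dynamics \citep{nitanda,chizat}. Theorem~\ref{th:main} has no such factor.

We next ask whether a better algorithm could do without width. A \emph{query} at $u$ reveals $\phi(s,\cdot)$, for all states $s$, on the ball of radius $1/4$ around $u$. The algorithm knows $P$, $r$ and $\gamma$.

\begin{theorem}\label{th:lower}
Let $P$ be a finite irreducible chain with $\mathrm{rank}(DP-P^TD)\ge2m$, and let $r$ and $\gamma$ be arbitrary. Let $\Theta$ be the ball of radius $3$ around the origin of $\R^p$, and let $\eta\le1$. There are absolute constants $c_0,C_0>0$ and a constant $c=c(P,\gamma,m)>0$ with the following property. For all large $p$ there is a random unit $\phi$, satisfying Assumption~\ref{as:unit} with $B=\|V^*\|_\infty+C_0$ and $L=H=C_0$, such that the output $\theta\in\Theta^m$ of any randomized algorithm making at most $e^{c_0p}$ queries obeys
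\[
\Pr\big(\G(\theta)\ge c\big)\ge1-e^{-c_0p}.
\]
For the directed cycle on $2m+1$ states with holding probability $1/2$, one can take $c=c(\gamma)m^{-17}$.
\end{theorem}

An exact fixed point always exists here, by Brouwer's theorem. For $m=1$ the rank condition says only that $P$ is not reversible. Theorems~\ref{th:main} and~\ref{th:lower} therefore give a dichotomy for a single smooth approximator: approximate TD fixed points can be found with a dimension-free number of queries if the chain is reversible, and require exponentially many otherwise. For general $m$, the best worst-case accuracy attainable with polynomially many queries lies between $\Omega(m^{-17})$ and $O(m^{-1})$.

\section{Distinguishing Feature of Our Analysis}

We first explain the argument informally. Let $x_t=V(\theta^t)$ and consider ordinary TD. Whatever the architecture, a small step moves the value function in a direction that correlates with the Bellman error:
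\[
\ip{\delta(x_t)}{x_t-x_{t-1}}_D\approx\eta\,\G(\theta^{t-1}).
\]
For a reversible chain, $\delta$ is the negative gradient of $\frac12\N(\cdot-V^*)$. The sum of the left side is then bounded by telescoping, which forces $\G$ to be small on average. For other chains, a closed loop in function space can contribute a positive amount on every turn.

This does happen, at every width. On a finite non-reversible chain, take $\phi(u)=V^*+f_1\cos u+f_1'\sin u$ with $u\in\R$ and $f_1,f_1'$ as in the proof of Lemma~\ref{lem:rotor}. If all units start at the same point, mean-path TD rotates forever with $\G$ equal to a positive constant.

Rewinding changes the left side. Since the network is an average of independently rewound units, $V(\tilde\theta^t)$ is close to $\bar x_t=\sum_kw_kx_{t-k}$. The progress of a step is now $\ip{\delta(x_t)}{x_t-\bar x_t}_D$, and by \eqref{eq:sibuya} the sequence $x_t-\bar x_t$ is the discrete derivative of $x_t$ of order $\alpha$. This derivative shifts phases by at most $\alpha\pi/2$, and $A$ shifts them by at most $\vartheta$. When the two add up to at most $\pi/2$, Lemma~\ref{lem:frac} gives
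\[
\sum_{t=1}^T\ip{\delta(x_t)}{x_t-\bar x_t}_D=O(T^{1-\alpha})
\]
for \emph{every} bounded sequence of functions. The architecture does not enter this inequality. The lemma also holds for nonlinear contractions, such as the Bellman operator of optimal stopping \citep{tvrstop}.

The exponent $\alpha_\gamma$ is the limit of this approach. The next statement shows that no way of re-averaging past iterates, adaptive or not, improves the rate of our descent inequality (Lemma~\ref{lem:master}) over the class of $\gamma$-contractions.

\begin{proposition}\label{prop:sharp}
For every $\gamma$ and $T$ there are a Hilbert space, an operator $A$ with $\|I-A\|\le\gamma$, and points $v_0,\dots,v_T$ of norm at most $C(\gamma)$ with the following property. Put $\delta(f)=A(v_T-f)$. For every $1\le t\le T$ and $f\in\mathrm{conv}(v_0,\dots,v_{t-1})$ there is a $\Delta$ with $f+\Delta\in\mathrm{conv}(v_0,\dots,v_t)$ and
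\[
\ip{\delta(f)}{\Delta}-3\|\Delta\|^2\ge c(\gamma)\,T^{-\alpha_\gamma},\qquad c(\gamma)>0.
\]
\end{proposition}

\section{Conclusions}

Averaging over units and rewinding them at random gives TD the basic guarantee that gradient descent enjoys: convergence to an approximate fixed point at a dimension-free rate, for any smooth architecture of the units. With noise, the method is also globally near-optimal. Without the averaging, no black-box algorithm has such a guarantee on a non-reversible chain.

Several limitations remain. Our guarantees concern a modified algorithm and hold on average over time, so they do not settle the conjecture of \citet{tian} about unmodified TD. The algorithm stores past iterates. The worst-case exponent is small for long horizons: $\alpha_\gamma$ is about $0.29$ at $\gamma=0.9$ and $0.09$ at $\gamma=0.99$. Proposition~\ref{prop:sharp} limits our proof technique only, and we do not know whether every algorithm must slow down in this way. Finally, the hard units in Theorem~\ref{th:lower} are general smooth functions, and we do not claim that they are small networks.

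\appendix

\section{Proof of the Main Result}

Throughout this appendix, norms and inner products of functions are those of $L^2(\mu)$ unless stated otherwise.

\subsection{Useful Lemmas}

The first lemma replaces the telescoping sum of gradient descent.

\begin{lemma}\label{lem:frac}
Let $0<\alpha\le\alpha_*$ and $x_0,\dots,x_T\in L^2(\mu)$. Put $x_t=x_0$ for $t<0$ and $\bar x_t=\sum_{k\ge1}w_kx_{t-k}$. Then
\[
\sum_{t=1}^T\ip{\delta(x_t)}{x_t-\bar x_t}\le3\,T^{1-\alpha}\,\|\delta(x_0)\|\max_{t\le T}\|x_t-x_0\| .
\]
If $\alpha\le\alpha_\gamma$, the same holds for $\delta(x)=\mathcal T(x)-x$, where $\mathcal T$ is any $\gamma$-Lipschitz map on a Hilbert space.
\end{lemma}

\begin{proof}
Let $y_t=x_t-x_0$ for $1\le t\le T$ and $y_t=0$ for all other integers $t$. Define $(\mathsf D^\alpha y)_t=y_t-\sum_kw_ky_{t-k}$, which equals $x_t-\bar x_t$ for $t\le T$. Let $\hat y(\xi)=\sum_ty_te^{\mathrm it\xi}$. By \eqref{eq:sibuya}, the transform of $\mathsf D^\alpha y$ is $(1-e^{\mathrm i\xi})^\alpha\hat y(\xi)$. Since $1-e^{\mathrm i\xi}$ has nonnegative real part, this multiplier has argument in $[-\alpha\pi/2,\alpha\pi/2]$. Parseval's identity gives
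\[
\sum_t\ip{Ay_t}{(\mathsf D^\alpha y)_t}
=\frac1{2\pi}\int_{-\pi}^{\pi}\mathrm{Re}\Big[\,\overline{(1-e^{\mathrm i\xi})^\alpha}\;\ip{A\hat y(\xi)}{\hat y(\xi)}\Big]d\xi .
\]
The number in brackets has argument at most $\alpha\pi/2+\vartheta\le\pi/2$ in absolute value, so the integral is nonnegative. As $Ay_t=\delta(x_0)-\delta(x_t)$ for $t\le T$, this says
\begin{equation}\label{eq:passive}
\sum_{t=1}^T\ip{\delta(x_t)}{(\mathsf D^\alpha y)_t}\le\Big\langle\delta(x_0),\sum_{t=1}^T(\mathsf D^\alpha y)_t\Big\rangle .
\end{equation}
Let $W_j=\Pr(K\ge j)$. Then $\sum_{t=1}^T(\mathsf D^\alpha y)_t=\sum_{t=1}^TW_{T-t+1}\,y_t$. By \eqref{eq:sibuya}, $\sum_{j\le T}W_j$ is the coefficient of $z^{T-1}$ in $(1-z)^{\alpha-2}$. Therefore
\[
\sum_{j=1}^TW_j=\prod_{l=1}^{T-1}\Big(1+\frac{1-\alpha}{l}\Big)\le e^{(1-\alpha)(1+\log T)}\le3T^{1-\alpha},
\]
which proves the first claim.

For the second claim it suffices to prove \eqref{eq:passive} again. Put $[y]^2=\frac1{2\pi}\int|1-e^{\mathrm i\xi}|^\alpha\|\hat y(\xi)\|^2d\xi$. Let $w_k'$ be the weights \eqref{eq:sibuya} for the exponent $\alpha/2$. Then
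\[
|1-e^{\mathrm i\xi}|^\alpha=2^{\alpha/2}\sum_kw_k'(1-\cos^k\xi).
\]
Each $\cos^k\xi$ is a convex combination of the functions $\cos j\xi$. Hence $[y]^2=\sum_{j\ge1}c_j\sum_t\|y_t-y_{t-j}\|^2$ for some $c_j\ge0$. The sequence $y_t'=\mathcal T(x_0+y_t)-\mathcal T(x_0)$ therefore satisfies $[y']\le\gamma[y]$. By Parseval and Cauchy--Schwarz,
\[
\sum_t\ip{y_t-y_t'}{(\mathsf D^\alpha y)_t}\ge\cos(\alpha\pi/2)[y]^2-[y'][y]\ge0,
\]
because $\cos(\alpha\pi/2)\ge\gamma$. This is \eqref{eq:passive}.
\end{proof}

The next lemma accounts for finite width. It does not use the form of the TD step.

\begin{lemma}\label{lem:master}
Let $0<\alpha\le\alpha_*$, $\tilde x_t=V(\tilde\theta^t)$ and $\Delta_t=V(\theta^t)-\tilde x_t$. Then
\[
\frac1T\sum_{t=1}^T\E\Big[\ip{\delta(\tilde x_t)}{\Delta_t}-3\|\Delta_t\|^2\Big]\le\frac{6BR}{T^\alpha}+\frac{12(1-\alpha)B^2}{m}.
\]
\end{lemma}

\begin{proof}
Let $x_t=V(\theta^t)$ and $\xi_t=\tilde x_t-\bar x_t$, so that $x_t-\bar x_t=\Delta_t+\xi_t$. Condition on the first $t-1$ steps. Then $\bar x_t$ is fixed, the functions $\phi(\tilde\theta_i^t)$ are independent, and their average has mean $\bar x_t$. Each of them equals $\phi(\theta_i^{t-1})$ with probability at least $\alpha$, so its variance is at most $4B^2(1-\alpha)$. Hence
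\[
\E\ip{\delta(\bar x_t)}{\xi_t}=0,\qquad \E\|\xi_t\|^2\le4(1-\alpha)B^2/m .
\]
Since $\delta$ is $2$-Lipschitz,
\begin{align*}
\ip{\delta(x_t)}{\Delta_t}&\ge\ip{\delta(\tilde x_t)}{\Delta_t}-2\|\Delta_t\|^2,\\
\ip{\delta(x_t)}{\xi_t}&\ge\ip{\delta(\bar x_t)}{\xi_t}-2\|\Delta_t+\xi_t\|\,\|\xi_t\|
\ge\ip{\delta(\bar x_t)}{\xi_t}-\|\Delta_t\|^2-3\|\xi_t\|^2 .
\end{align*}
Add these inequalities and sum over $t$. By Lemma~\ref{lem:frac}, the left side is at most $6BRT^{1-\alpha}$ on every sample path. Taking expectations completes the proof.
\end{proof}

The last lemma converts correlations with the Bellman error into value errors.

\begin{lemma}\label{lem:value}
For all $f,f'\in L^2(\mu)$,
\[
\N(f-V^*)\le2\|f'-V^*\|^2+2\ip{\delta(f)}{f'-f}.
\]
In particular, \eqref{eq:tangent} holds.
\end{lemma}

\begin{proof}
Let $e=V^*-f$. We have $2\N(e)-\|Ae\|^2=\|e\|^2-\gamma^2\|Pe\|^2\ge0$. Therefore
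\begin{align*}
\ip{\delta(f)}{f'-f}&=\N(e)+\ip{Ae}{f'-V^*}\\
&\ge\N(e)-\sqrt{2\N(e)}\,\|f'-V^*\|\ge\tfrac12\N(e)-\|f'-V^*\|^2 .
\end{align*}
For \eqref{eq:tangent}, take $f=V(\theta)$ and $f'=f+\frac1m\sum_i\nabla\phi(\theta_i)^T(\theta_i'-\theta_i)$. Then $\ip{\delta(f)}{f'-f}=\frac1m\sum_i\bar g_i^T(\theta_i'-\theta_i)$. With $\theta_i^+=\theta_i+\eta G_i$, the projection gives $(\bar g_i-G_i)^T(\theta_i'-\theta_i^+)\le0$. Hence
\[
\bar g_i^T(\theta_i'-\theta_i)\le G_i^T(\theta_i'-\theta_i^+)+\eta\,\bar g_i^TG_i\le(2\omega+\eta RL)\|G_i\| .
\]
Average over $i$, apply Cauchy--Schwarz, and minimize over $\theta'$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Fix $t$. Write $d_i=\theta_i^t-\tilde\theta_i^t$, $\bar g_i=\bar g_i(\tilde\theta^t)$ and $e_i=g_i^t-\bar g_i$. The function $u\mapsto\ip{\delta(\tilde x_t)}{\phi(u)}$ has an $RH$-Lipschitz gradient, which equals $\bar g_i$ at $\tilde\theta_i^t$. Also $\|\Delta_t\|^2\le\frac{L^2}{m}\sum_i\|d_i\|^2$. Therefore
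\begin{equation}\label{eq:step}
\ip{\delta(\tilde x_t)}{\Delta_t}-3\|\Delta_t\|^2\ge\frac1m\sum_{i=1}^m\Big[\bar g_i^Td_i-\Big(\frac{RH}2+3L^2\Big)\|d_i\|^2\Big].
\end{equation}

\paragraph{Part (a).}
The projection gives $(g_i^t)^Td_i\ge\|d_i\|^2/\eta$. We also have $e_i^Td_i\le\eta\|e_i\|^2+\|d_i\|^2/(4\eta)$ and $RH/2+3L^2\le1/(4\eta)$. So each bracket in \eqref{eq:step} is at least $\|d_i\|^2/(2\eta)-\eta\|e_i\|^2$. Since the projection is nonexpansive, $\eta\|G_i(\tilde\theta^t)\|\le\|d_i\|+\eta\|e_i\|$. It follows that
\begin{equation}\label{eq:stepa}
\ip{\delta(\tilde x_t)}{\Delta_t}-3\|\Delta_t\|^2\ge\frac\eta4\,\G(\tilde\theta^t)-\frac{3\eta}{2m}\sum_i\|e_i\|^2 .
\end{equation}

To bound the noise, condition on the earlier steps and the current delays. This fixes $\tilde\theta^t$. Then $e_i$ is an average of $b$ terms of norm at most $2RL$, one for each transition in the batch. Under i.i.d.\ sampling they are independent and centered. Under Markov sampling, given the trajectory through the $j$th transition of the batch, the $(j+k)$th term has conditional mean of norm at most $2RLC\beta^{k-1}$. Expanding the square gives, in both cases,
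\[
\E\|e_i\|^2\le4R^2L^2t_{\rm mix}/b .
\]
In the mean-path version $e_i=0$. Substitute \eqref{eq:stepa} into Lemma~\ref{lem:master} and multiply by $4/\eta$.

\paragraph{Part (b).}
Now $d_i=\eta g_i^t$ and $\|d_i\|\le\eta RL$. Define
\[
\Psi(\theta;s,s')=\frac1m\sum_i\bar g_i(\theta)^T\big(g_i(\theta;s,s')-\bar g_i(\theta)\big).
\]
If step $t$ uses the transition $(s,s')$, the right side of \eqref{eq:step} is at least $\eta\,\G(\tilde\theta^t)+\eta\Psi(\tilde\theta^t;s,s')-O(\eta^2)$. Under i.i.d.\ sampling the middle term has mean zero, and Lemma~\ref{lem:master} gives the claim.

Under Markov sampling, step $t$ uses $(s_{t-1},s_t)$. We adapt the conditioning argument of \citet{bhandari}. Let $k=\lceil\log(C/\eta)/(1-\beta)\rceil$, so that $C\beta^k\le\eta$. Each iterate of unit $i$ was produced by one TD step from an earlier iterate of that unit. Follow this ancestry back from $\tilde\theta_i^t$ to the first iterate with index at most $\max\{t-1-k,0\}$, and call it $\check\theta_i$. At most $k$ TD steps separate the two, so $\|\check\theta_i-\tilde\theta_i^t\|\le k\eta RL$.

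The vector $\check\theta$ equals $\theta^0$ if $t\le k+1$. Otherwise it is a function of the delays and of $s_0,\dots,s_{t-1-k}$. The delays are independent of the trajectory, and $\Psi(\theta;\cdot,\cdot)$ is bounded with stationary mean zero. Assumption~\ref{as:mix} therefore gives $|\E\Psi(\check\theta;s_{t-1},s_t)|=O(\eta)$. Moreover, $\Psi$ is $O(1)$-Lipschitz in $\theta$ for the norm $\max_i\|\theta_i\|$. Hence $|\E\Psi(\tilde\theta^t;s_{t-1},s_t)|=O(k\eta)$. Substitute into Lemma~\ref{lem:master} and divide by $\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $\alpha=\alpha_\gamma$ and $\vartheta_0=\arcsin\gamma=(1-\alpha)\pi/2$. On real sequences supported in $\{1,\dots,T\}$, define a Hilbert norm and an operator $A$ by
\[
\|y\|^2=\frac1{2\pi\cos\vartheta_0}\int_{-\pi}^\pi|1-e^{\mathrm i\xi}|^{1-\alpha}|\hat y(\xi)|^2d\xi,\qquad
\ip{Ay}{y'}=\sum_j(\mathsf D^{1-\alpha}y)_j\,y_j' .
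\]
By Parseval, $\ip{(I-A)y}{y'}$ is the integral defining $\ip{y}{y'}$ with an extra factor $1-e^{\mathrm i\psi(\xi)}\cos\vartheta_0$, where $|\psi(\xi)|\le\vartheta_0$. This factor has modulus at most $\sin\vartheta_0$, so $\|I-A\|\le\gamma$.

Let $v_t=T^{-\alpha/2}\mathbf 1_{\{1,\dots,t\}}$. The bound $|\hat v_t(\xi)|\le T^{-\alpha/2}\min\{T,\pi/|\xi|\}$ gives $\|v_t\|\le C(\gamma)$. Given $f\in\mathrm{conv}(v_0,\dots,v_{t-1})$, put $y=v_t-f$. This sequence is supported in $\{1,\dots,t\}$, where $\mathsf D^{1-\alpha}(v_T-v_t)$ vanishes. Hence
\[
\ip{\delta(f)}{y}=\ip{Ay}{y}\ge(1-\gamma)\|y\|^2 .
\]
Since $|1-e^{\mathrm i\xi}|^{\alpha-1}$ is integrable, Cauchy--Schwarz gives $T^{-\alpha/2}=y_t\le\frac1{2\pi}\int|\hat y|\le C'(\gamma)\|y\|$. Take $\Delta=(1-\gamma)y/6$. Then $\ip{\delta(f)}{\Delta}-3\|\Delta\|^2\ge(1-\gamma)^2\|y\|^2/12$, as required. \qed

\section{Analysis of Noisy TD Learning With Rewinding}

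Condition on the buffer. Identify a function with its values at $s_1,\dots,s_n$, and let $\ip{\cdot}{\cdot}_n$ be the normalized inner product on $\R^n$. Write $\hat\delta(f)_j=r(s_j)+\gamma f_{j+1}-f_j$, with indices modulo $n$. This is the Bellman error of the cyclic shift, which preserves the uniform distribution. By \eqref{eq:alpha}, Lemma~\ref{lem:frac} applies to $\hat\delta$ whenever $\alpha\le\alpha_\gamma$.

\subsection{Useful Lemmas}

The units interact only through the TD errors. Call $\mathbf d=(d_1,\dots,d_T)\in([-R,R]^n)^T$ a \emph{transcript}, and put $U_t(u)=\ip{d_t}{\phi(u)}_n$. Let $\theta_i^t[\mathbf d]$ and $\tilde\theta_i^t[\mathbf d]$ be the iterates obtained with the same initialization, delays and noise, but with $\nabla U_t(\tilde\theta_i^t)$ in place of $g_i^t$ in \eqref{eq:langevin}. For fixed $\mathbf d$ the units are i.i.d. Their laws $\rho_t[\mathbf d]$ and $\tilde\rho_t[\mathbf d]$ satisfy
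\begin{equation}\label{eq:laws}
\tilde\rho_t[\mathbf d]=\sum_kw_k\,\rho_{t-k}[\mathbf d],\qquad\rho_t[\mathbf d]=\pi_0\quad(t\le0).
\end{equation}

\begin{lemma}\label{lem:chaos}
Let $X=\sup_{\mathbf d}\max_{t\le T}\|V(\tilde\theta^t[\mathbf d])-V_{\tilde\rho_t[\mathbf d]}\|_\infty$, with the norm taken over the buffer. Then $\E X=O\big(\sqrt{nT(T+\log m)/m}\big)$.
\end{lemma}

\begin{proof}
The map $u\mapsto(1-h)u+(h/\tau)\nabla U_t(u)$ is $2$-Lipschitz. Since $h\le\tau$, changing $\mathbf d$ to $\mathbf d'$ changes this map by at most $L\|\mathbf d-\mathbf d'\|_\infty$. By induction, every iterate is $2^TL$-Lipschitz in $\mathbf d$. Take a net of transcripts with mesh $2^{-T}/m$ and size $J\le(2^{T+1}Rm+1)^{nT}$. Restricting the supremum to the net changes $X$ by at most $2L^2/m$. Hoeffding's maximal inequality bounds the expected maximum over the net by $B\sqrt{2\log(2nTJ)/m}$.
\end{proof}

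Write $\Ent(\rho)=\KL(\rho\|\pi_0)$. Let $q_t$ be the probability measure proportional to $e^{U_t/\tau}\pi_0$, with normalizing constant $\mathcal Z_t$. This is the proximal Gibbs measure used by \citet{nitanda,chizat}. For every $\rho$,
\begin{equation}\label{eq:gibbs}
\tau\KL(\rho\|q_t)=\tau\Ent(\rho)-\ip{d_t}{V_\rho}_n+\tau\log\mathcal Z_t .
\end{equation}

\begin{lemma}\label{lem:ula}
Fix a transcript and put $M=L(\sqrt{2p}+2RL/\tau)+Hp$. Then $\|V_{\rho_t}-V_{\tilde\rho_t}\|_\infty\le hM$, and
\[
\frac{\lambda h}{2}\sum_{t=1}^T\tau\KL(\tilde\rho_t\|q_t)\le\sum_{t=1}^T\ip{d_t}{V_{\rho_t}-V_{\tilde\rho_t}}_n+6T\tau h^2p\Lambda^2 .
\]
\end{lemma}

\begin{proof}
Given the delays, unrolling \eqref{eq:langevin} writes $\tilde\theta_i^t$ as a centered Gaussian with covariance at most $2I$ plus a vector of norm at most $RL/\tau$. Thus $\E\|\tilde\theta_i^t\|\le\sqrt{2p}+RL/\tau$. The drift of one step changes $\E\phi(s,\cdot)$ by at most $hL(\E\|\tilde\theta_i^t\|+RL/\tau)$, and the centered noise changes it by at most $Hhp$. This proves the first claim.

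We use Lemma~3 of \citet{vw}. It states that if $q\propto e^{-F}$ on $\R^p$ satisfies a log-Sobolev inequality with constant $\lambda$, if $\|\nabla^2F\|\le\Lambda$, and if $h\le\lambda/(4\Lambda^2)$, then the step $u\mapsto u-h\nabla F(u)+\sqrt{2h}Z$ maps a law $\tilde\rho$ to a law $\rho$ with
\[
\KL(\rho\|q)\le e^{-\lambda h}\KL(\tilde\rho\|q)+6h^2p\Lambda^2 .
\]
Since $|U_t|\le BR$, the bounded perturbation principle of \citet{holley} gives $q_t$ the constant $\lambda=e^{-2BR/\tau}$. So the lemma applies with $F(u)=\|u\|^2/2-U_t(u)/\tau$. Using $1-e^{-\lambda h}\ge\lambda h/2$ and \eqref{eq:gibbs},
\[
\frac{\lambda h}2\,\tau\KL(\tilde\rho_t\|q_t)\le\tau\big(\Ent(\tilde\rho_t)-\Ent(\rho_t)\big)+\ip{d_t}{V_{\rho_t}-V_{\tilde\rho_t}}_n+6\tau h^2p\Lambda^2 .
\]
By \eqref{eq:laws} and convexity, $\Ent(\tilde\rho_t)\le\sum_kw_k\Ent(\rho_{t-k})$. These entropies are finite by induction, are nonnegative, and vanish at indices at most $0$. Hence $\sum_{t\le T}\Ent(\tilde\rho_t)\le\sum_{t\le T}\Ent(\rho_t)$, and summing over $t$ proves the second claim.
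\end{proof}

\subsection{Proof of Theorem~\ref{th:global}}

Lemma~\ref{lem:ula} holds for every transcript. We apply it to the realized one, $d_t=\hat\delta(V(\tilde\theta^t))$, for which $\tilde\theta^t[\mathbf d]=\tilde\theta^t$. Let $x_t=V_{\rho_t}$. By \eqref{eq:laws}, $\bar x_t=V_{\tilde\rho_t}$. We have $\|d_t-\hat\delta(x_t)\|_\infty\le2X+2hM$ and $\|x_t-\bar x_t\|_\infty\le\min\{hM,2B\}$. Lemma~\ref{lem:frac} therefore gives
\[
\frac1T\sum_{t=1}^T\ip{d_t}{x_t-\bar x_t}_n\le\frac{6BR}{T^\alpha}+4BX+2h^2M^2 .
\]
Together with Lemma~\ref{lem:ula}, this yields
\begin{equation}\label{eq:gap}
\frac1T\sum_{t=1}^T\tau\KL(\tilde\rho_t\|q_t)\le\frac1\lambda\,O\!\left(\frac1{hT^\alpha}+\frac Xh+h\Big(p+\frac1\tau\Big)^2\right).
\end{equation}

Fix $\nu$ with finite $\Ent(\nu)$. Subtract \eqref{eq:gibbs} at $\nu$ from \eqref{eq:gibbs} at $\tilde\rho_t$, and drop two nonnegative terms:
\[
\ip{d_t}{V_\nu-\bar x_t}_n\le\tau\KL(\tilde\rho_t\|q_t)+\tau\Ent(\nu).
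\]
The expression inside $\mathcal E_n$ is affine in each of $\phi(u)$ and $\phi(u')$, so the same bound holds for mixtures of units. With $f=V(\tilde\theta^t)$ we obtain
\[
\ip{\delta(f)}{V_\nu-f}_D\le\tau\KL(\tilde\rho_t\|q_t)+\tau\Ent(\nu)+RX+2\mathcal E_n .
\]
Apply Lemma~\ref{lem:value} with $f'=V_\nu$, average over $t$, and use \eqref{eq:gap} and Lemma~\ref{lem:chaos}. Taking the expectation over the buffer and the infimum over $\nu$ finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:tanh}}

Since $\tanh$ is odd, each network in the statement equals $V_{\nu_0}$ for a finitely supported probability measure $\nu_0$; any unused mass is placed at $u=0$. Choose one whose squared error is at most $\epsilon^2+\zeta/8$, and let $\omega$ bound the norms in the support of $\nu_0$. For $\nu=\nu_0*N(0,\tau^2I)$ we have $\|V_\nu-V_{\nu_0}\|_\infty\le B\tau$. By convexity, $\KL(\nu\|\pi_0)\le\omega^2/2+p\log(1/\tau)$. So the first term in Theorem~\ref{th:global} is at most $2\epsilon^2+\zeta/3$ for small $\tau$.

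The units form a VC-subgraph class of index $O(p)$. The bounded sums and products appearing in $\mathcal E_n$ therefore have uniform covering numbers $(O(1)/\varepsilon)^{O(p)}$. For $n'$ independent transitions, the expected supremum is $O(\sqrt{p/n'})$ \citep[Theorems 2.6.7 and 2.14.1]{vdv}. Split the trajectory into residue classes modulo $k=1+\lceil\log(Cn^2)/(1-\beta)\rceil$. Within each class, the law of the transitions is within total variation $nC\beta^{k-1}\le1/n$ of the independent law. Closing the loop costs $O(1/n)$. Hence $\E\,\mathcal E_n=O(\sqrt{pk/n})$, and the stated $n$ makes $4\,\E\,\mathcal E_n\le\zeta/3$. Finally, choose $h$, $T$ and $m$ so that the remaining term is at most $\zeta/3$. \qed

\section{Proof of the Lower Bound}

We hide an exponentially long valley in $\Theta$, as in the lower bound of \citet{hpv} for Brouwer fixed points. It is hidden by random directions, as in \citet{carmon}. The new ingredient is a value function that rotates as a unit moves along the valley, so that irreversibility keeps pushing the units forward. In this appendix $O(\cdot)$ hides absolute constants.

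\subsection{Useful Lemmas}

\begin{lemma}\label{lem:rotor}
If $\mathrm{rank}(DP-P^TD)\ge2m$, there are a smooth periodic curve $Y$ of functions with $\mu$-mean zero and a number $\lambda_0>0$ such that, for all real $x_1,\dots,x_m$,
\[
-\Big\langle A\,\frac1m\sum_iY(x_i),\ \frac1m\sum_iY'(x_i)\Big\rangle_D\ge\frac{\lambda_0}{2m}.
\]
\end{lemma}

\begin{proof}
The skew part of the form $\ip{Af}{g}_D$ has rank at least $2m$ and vanishes when either argument is constant. On mean-zero functions, put it in normal form with respect to the inner product induced by $\N$. This gives $\N$-orthonormal functions $f_1,f_1',\dots,f_m,f_m'$ with
\[
\ip{Af_k'}{f_k}_D=-\ip{Af_k}{f_k'}_D=\lambda_k>0,
\]
and with zero pairings between different indices $k$. Let $\lambda_0=\min_k\lambda_k$ and $Y(x)=\sum_{k=1}^m(f_k\cos kx+f_k'\sin kx)$. Expanding, the left side in the statement equals $\sum_kk\lambda_k|z_k|^2$, where $z_k=\frac1m\sum_ie^{\mathrm ikx_i}$. The Fej\'er kernel $F(x)=\sum_{|k|\le m}(1-\frac{|k|}{m+1})e^{\mathrm ikx}$ is nonnegative and has $F(0)=m+1$. Hence
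\[
1+2\sum_{k=1}^m|z_k|^2\ge\frac1{m^2}\sum_{i,i'}F(x_i-x_{i'})\ge1+\frac1m . \qedhere
\]
\end{proof}

We now build the valley. Let $\sigma(x)=\exp\big(-1/((x+1)(2-x))\big)$ on $(-1,2)$ and $\sigma=0$ elsewhere. Let $\ell$ be smooth and nondecreasing, with $\ell(x)=x$ for $x\le1/2$ and $\ell(x)=1$ for $x\ge2$. Given unit vectors $a_0,\dots,a_{N+1}\in\R^p$, define for $x\in[-\frac12,N+\frac12]$
\[
\Upsilon(x)=\sum_{j\ge0}\sigma(x-j)\,a_j,\qquad\Gamma(x)=\ell(x)\,\frac{\Upsilon(x)}{\|\Upsilon(x)\|}.
\]
Only the indices with $x-2<j<x+1$ are active at $x$. In particular $\Gamma(x)=xa_0$ for $x\le0$. Let $\Omega$ be the set of points at distance less than $\varrho_0$ from $\Gamma([0,N])$.

\begin{lemma}\label{lem:tube}
There are absolute constants $\epsilon_0\le1/8$ and $\varrho_0\le1/4$ such that the following holds whenever $|a_j^Ta_l|\le\epsilon_0$ for all $j\ne l$. Every $u\in\Omega$ has a unique nearest point $\Gamma(x(u))$ on the curve. The vector $v=u-\Gamma(x(u))$ is orthogonal to $\Gamma'(x(u))$, and $\nabla\|v\|^2=2v$. The gradient $\nabla x$ is a positive multiple of $\Gamma'(x(u))$, and $\|\nabla x\|$, $\|\nabla x\|^{-1}$ and $\|\nabla^2x\|$ are $O(1)$.
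\end{lemma}

\begin{proof}
The first four derivatives of $\Gamma$ are $O(1)$. We claim that $\|\Gamma(x)-\Gamma(x')\|\ge c_1\min\{|x-x'|,1\}$ for an absolute $c_1>0$.

Suppose first that the $a_j$ are orthonormal. For $x>0$, at least two consecutive indices are active. The ratio of their coefficients has positive derivative, because $(\log\sigma)''<0$. So $\Gamma$ is injective and $\Gamma'$ never vanishes. For $x\ge2$, the map $x\mapsto x+1$ only shifts indices. Compactness then gives the claim for $|x-x'|\le3$. For $|x-x'|>3$, the two points are orthogonal and one has norm $1$.

In general, each such comparison involves at most six of the $a_j$. They are the image of an orthonormal family under a linear map within $O(\epsilon_0)$ of the identity. This changes $\Gamma$ and $\Gamma'$ by $O(\epsilon_0)$, so the claim persists for small $\epsilon_0$. It implies $\|\Gamma'\|\ge c_1$.

For $u\in\Omega$, all $x$ with $\|u-\Gamma(x)\|<\varrho_0$ now lie within $O(\varrho_0)$ of one point of $[0,N]$. On that interval $\|u-\Gamma(x)\|^2$ is strongly convex if $\varrho_0$ is small. So the minimizer is unique and interior, and $v^T\Gamma'=0$. The implicit function theorem gives $\nabla x=\Gamma'/(\|\Gamma'\|^2-v^T\Gamma'')$, from which the remaining statements follow.
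\end{proof}

For $u\in\Omega$, with $x=x(u)$, let
\[
q(u)=\varrho^{-2}\big(\|v\|^2+\min\{x,0\}^2+\max\{x-N,0\}^2\big).
\]
The distance from $u$ to $\Gamma([0,N])$ is $O(\varrho\sqrt q)$. Fix an absolute $\varrho\le\varrho_0$ so small that $q\le6$ forces this distance below $\varrho_0/2$. Set $q=6$ outside $\Omega$. Choose three smooth functions:
\begin{itemize}
\item $\chi_+$ is nonincreasing, equals $1$ for $q\le1$ and equals $0$ for $q\ge2$;
\item $\chi_-$ equals $1$ on $[3,4]$ and equals $0$ outside $(2,5)$;
\item $\psi$ is nondecreasing, equals $q$ for $q\le3$ and is constant for $q\ge4$.
\end{itemize}
Define
\[
z(u)=\psi(q)+(1-\chi_+(q))\|u\|^2,\qquad y(u)=\chi_+(q)Y(x)+\chi_-(q)Y(-x),
\]
with $y=0$ outside $\Omega$. Call $u$ \emph{terminal} if $u\in\Omega$ and $x(u)>N$.

\begin{lemma}\label{lem:critical}
Suppose $u$ is not terminal and $\|\nabla z(u)\|<\varrho$. Then there are a real number $x^\circ$ and a vector $e$ of norm $O(1)$ such that $y(u)=Y(x^\circ)$, the derivative of $y$ along $e$ is $Y'(x^\circ)$, and $e^T\nabla z(u)\le0$.
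\end{lemma}

\begin{proof}
At a non-terminal point of $\Omega$, we have $\nabla q=2v/\varrho^2$ if $x\ge0$ and $\nabla q=2u/\varrho^2$ if $x\le0$. In both cases $\|\nabla q\|=2\sqrt q/\varrho$. Also $\varrho\sqrt q\le\|u\|\le2$, because the curve passes through the origin and lies in the unit ball.

If $1\le q\le3$, then $\nabla z=(1-\chi_+'\|u\|^2)\nabla q+2(1-\chi_+)u$, whose norm is at least $2/\varrho-4\ge4$. If $q\ge4$, or if $3<q<4$ and $x\le0$, then $\nabla z$ is a multiple of $u$ with coefficient at least $2$, and $\|u\|\ge\varrho$. The hypothesis excludes these cases, and two remain.

If $q<1$, then $z=q$ and $y=Y(x)$ near $u$. Take $x^\circ=x$ and $e=\nabla x/\|\nabla x\|^2$. Then $e^T\nabla z=2\min\{x,0\}/\varrho^2\le0$.

If $3<q<4$ and $x>0$, then $y=Y(-x)$ near $u$ and $\nabla z=2\psi'(q)v/\varrho^2+2u$. Take $x^\circ=-x$ and $e=-\nabla x/\|\nabla x\|^2$. Since $v^T\Gamma'=0$ and $u^T\Gamma'=\Gamma^T\Gamma'=\ell\ell'\ge0$, we again have $e^T\nabla z\le0$.
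\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Let $Q$ be the largest of the supremum norms of $Y$, $Y'$ and $Y''$. Let $\kappa=c_2\sqrt{1-\gamma}/Q$ for a small absolute constant $c_2$. The unit is
\[
\phi(s,u)=V^*(s)+1+z(u)+\kappa\,y(u)(s).
\]
By Lemma~\ref{lem:tube}, it satisfies Assumption~\ref{as:unit} with the stated constants.

\paragraph{Step 1: there is no approximate fixed point without a terminal unit.}
Suppose no $\theta_i$ is terminal. Let $\bar z\ge0$ and $\bar y$ be the averages of $z(\theta_i)$ and $y(\theta_i)$. Constants and mean-zero functions pair to zero under $\ip{A\cdot}{\cdot}_D$, in either order. Hence
\begin{equation}\label{eq:field}
\bar g_i=-(1-\gamma)(1+\bar z)\nabla z(\theta_i)-\kappa^2\ip{A\bar y}{\nabla y(\theta_i)}_D .
\end{equation}
The last term has norm $O(\kappa^2Q^2)$, which is at most $(1-\gamma)\varrho/2$ for small $c_2$. If $\|\nabla z(\theta_i)\|\ge\varrho$ for some $i$, then $\|\bar g_i\|\ge(1-\gamma)\varrho/2$. Otherwise, Lemma~\ref{lem:critical} provides $x_i^\circ$ and $e_i$ for every $i$. By \eqref{eq:field} and Lemma~\ref{lem:rotor},
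\[
\frac1m\sum_ie_i^T\bar g_i\ge-\kappa^2\Big\langle A\,\frac1m\sum_iY(x_i^\circ),\ \frac1m\sum_iY'(x_i^\circ)\Big\rangle_D\ge\frac{\kappa^2\lambda_0}{2m}.
\]
In both cases some $\|\bar g_i\|$ is at least an absolute constant times $\min\{1-\gamma,\kappa^2\lambda_0/m\}$.

We next check that $\|G_i\|\ge\min\{\|\bar g_i\|,1\}$. This is clear if the projection is inactive. If it is active and $\|\theta_i\|\le2$, the step ends on the sphere of radius $3$ and has length at least $1\ge\eta$. If $\|\theta_i\|>2$, then $\theta_i\notin\Omega$ and $\bar g_i$ is a negative multiple of $\theta_i$, so an active projection lands on the opposite side of the ball. Therefore, for an absolute $c_3>0$,
\begin{equation}\label{eq:c}
\G(\theta)\ge c:=\frac{c_3}{m}\min\Big\{1-\gamma,\ \frac{\kappa^2\lambda_0}{m}\Big\}^2 .
\end{equation}

\paragraph{Step 2: terminal points are hard to find.}
Let $J=\lceil e^{c_0p}\rceil+m$ and $N=5J$. Draw the $a_j$ independently and uniformly from the unit sphere. Let $\phi^{(k)}$ be the construction with $k$ in place of $N$, which depends only on $a_0,\dots,a_{k+1}$. Set $\phi^{(k)}=0$ if these vectors violate the hypothesis of Lemma~\ref{lem:tube}. The hard unit is $\phi^{(N)}$.

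Assume all the $a_j$ satisfy that hypothesis. Suppose $5\le k\le N$ and $|u^Ta_j|<1/4$ for all $j\ge k-3$. For $x\ge k-1$, the unit vector $\Gamma(x)$ is a nonnegative combination of at most three such $a_j$, with coefficients summing to at most $2$. Thus $u^T\Gamma(x)<1/2$, and so $\|u-\Gamma(x)\|>1/2$. It follows that $u$ is not terminal and that $\phi^{(N)}=\phi^{(k)}$ on the ball of radius $1/4$ around $u$.

Fix the internal randomness of the algorithm, and count its $m$ outputs as further queries. Consider an auxiliary run in which query $t$ is answered using $\phi^{(5t)}$. In that run, the $t$th query point $u_t$ depends only on $a_0,\dots,a_{5t-4}$. Since $\|u_t\|\le3$, concentration on the sphere gives
\[
\Pr\big(|u_t^Ta_j|\ge1/4\big)\le2e^{-p/288}\qquad(j\ge5t-3).
\]
With probability at least $1-2(N+2)^2(e^{-p/288}+e^{-p\epsilon_0^2/2})$, none of these events occurs and the hypothesis of Lemma~\ref{lem:tube} holds. This is at least $1-e^{-c_0p}$ for small $c_0$ and large $p$. On this event, induction on $t$ shows that the auxiliary run coincides with the real one. No output is then terminal, and \eqref{eq:c} applies.

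\paragraph{Step 3: the cycle.}
For the cycle on $2m+1$ states, the functions $f_k,f_k'$ are multiples of the cosine and sine of frequency $\xi_k=2\pi k/(2m+1)$. Their supremum norms are at most $\sqrt{2/(1-\gamma)}$, so $Q=O(m^3/\sqrt{1-\gamma})$. The corresponding eigenvalue of $A$ is $1-\gamma(1+e^{\mathrm i\xi_k})/2$, and $\lambda_k$ is the absolute ratio of its imaginary part to its real part. Hence $\lambda_0\ge\frac\gamma2\sin\frac{\pi}{2m+1}$. Substituting into \eqref{eq:c} gives $c\ge c(\gamma)m^{-17}$. \qed

\end{document}
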